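# Wasted Work on Volatile Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** On spot or preemptible cloud instances, the number of active workers changes from one training iteration to the next. Zhang, Wang, Joshi and Joe-Wong bounded the resulting error of SGD through the expected reciprocal of this number. We determine how far any algorithm can improve on this for smooth, strongly convex objectives. The minimax squared distance to the optimum equals the statistical limit, with its exact constant, once a certain number of gradients is written off as wasted. We find this number for every sequence of worker counts, up to absolute constant factors in the number itself and in the condition number $\kappa$. One online algorithm attains it on all sequences, and the lower bound holds for randomized algorithms that know every future preemption. The waste is governed by bursts of workers, through the sum of squared worker counts. It is exactly zero while an effective number of iterations stays above $2\kappa$, and positive if that number ends below $\kappa$. For i.i.d. worker counts, the expected waste of an arbitrarily long job is bounded if and only if the counts have finite variance.

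## I. Introduction

Cloud providers sell spare capacity at a discount and reclaim it when they need it. A training job on such *volatile* instances has a different number $y_j$ of active workers in each iteration $j$. Zhang et al. [1] analyzed synchronous stochastic gradient descent (SGD) in this setting. The noise term of their bound scales with $\mathbb E[1/y_j]$, so by Jensen's inequality a volatile cluster is worse than a steady one of the same average size. Their bidding and provisioning strategies optimize this bound.

Part of that penalty belongs to the algorithm, which weights an iteration with one worker as heavily as an iteration with a hundred. Reweighting cannot remove all of it, since gradients computed at the same time cannot build on one another. In this paper we ask *how many of the purchased gradients every algorithm must waste on a given sequence of worker counts*. Rates that are optimal up to a constant factor cannot answer this, because they do not distinguish wasting half of the budget from wasting none. We make the following contributions:

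1. *Determining the waste of every worker sequence (Section III).* We give matching bounds with two terms. An iteration cannot use more than about $1/\sqrt\kappa$ times the gradients used so far. In addition, each sufficiently concentrated interval of iterations wastes about $\sum y_j^2/\sum y_j$ gradients. Our algorithm needs no forecast of preemptions.

2. *Finding when volatility is free (Section IV).* We give an explicit condition under which the minimax error depends only on the total number of gradients, and a converse whose constant is sharp.

3. *Evaluating spot and preemptible clusters (Section V).* We compute the waste for i.i.d. worker counts, which include the two-bid strategy of [1], and for periodic availability. We also find the exact largest growth rate at which the exponential provisioning of [1] wastes a vanishing fraction of its budget.

## II. Related Work

Our results connect work on changing numbers of workers with work on exact optimization bounds.

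**Training with a changing number of workers** is studied in [1], which gives upper bounds for SGD. Growing batch sizes are surveyed in [2]. For a constant batch size, multistage accelerated methods are optimal up to constant factors [3], [4]. Woodworth et al. [5] prove parallel lower bounds in terms of the depth and size of the computation. The closest work on arbitrary availability is by Tyurin [6]. He finds the optimal time up to constant factors for non-convex problems and zero-respecting algorithms, and gives upper bounds for convex ones. None of these results fixes the leading constant of the error, so none determines the waste.

**Exact bounds** are known without noise: Drori and Taylor [7], [8] found the minimax distance to the optimum for our function class. With noise, recent exact analyses concern step sizes for SGD [9], [10]. Morwani et al. [11] study the compute efficiency of particular momentum methods. Averaged SGD is asymptotically efficient on a fixed, sufficiently regular problem [12]. We instead bound the second-order term over all algorithms, for every finite sequence. Measuring such a term in lost observations is the idea of *deficiency*, due to Hodges and Lehmann [13].

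**Our techniques** build on several earlier ones. The algorithms combine Nesterov's estimate sequences [14], queries at running averages [15], and coupling to an anchor as in Katyusha [16]. The hard functions are smoothed maxima of affine pieces, with an inner-product pattern adapted from [7]. Random rotation and soft projection come from [17], and the use of noise to slow progress along a chain from [18]. The new ingredients are a correction that pays for a whole interval of bursts at once, and hard instances that stay statistically sharp while forcing simultaneous workers to duplicate each other's information.

## III. Error Analysis for Arbitrary Worker Sequences

Section III-A defines the waste, and Section III-B the quantities that control it. Sections III-C and III-D give the upper and lower bounds. All proofs are in the Appendix.

### A. Training Model

A parameter server minimizes $G:\mathbb R^d\to\mathbb R$, starting from $0$. The minimizer is $x^*$ and the minimum is $G^*$.

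**Assumption 1** (Objective). $G$ is $c$-strongly convex and $L$-smooth, $\kappa=L/c\ge2$, and $G(0)-G^*\le\Delta$.

**Assumption 2** (Gradients). A worker queried at $x$ returns an independent sample whose law depends only on $x$. It has mean $\nabla G(x)$ and total variance at most $M$.

This is the unbiased case of the assumptions in [1]. In iteration $j=1,\dots,J$, the algorithm queries $y_j\ge1$ workers, at points that may differ and may depend on all earlier iterations. It then outputs $\hat x$. Random sequences $y$ are independent of the gradient noise, and we condition on them. Define

$$\mathcal E(y)=\inf_{\text{algorithms}}\ \sup_{d,\,G,\,\text{noise}}\ \frac{c^2}{M}\,\mathbb E\|\hat x-x^*\|^2 .$$

The infimum is over all randomized algorithms, which may know the whole sequence $y$. Since $G(x)-G^*\ge\frac c2\|x-x^*\|^2$, lower bounds on $\mathcal E$ also bound the training error.

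Let $N=\sum_j y_j$, and let $P_0=M/(2c\Delta)$ measure the value of the initial point in gradients. We will see that $\mathcal E(y)\ge1/(P_0+N)$, the usual limit for estimating a mean. We define the **waste** $W(y)\ge 0$ by

$$\mathcal E(y)=\frac1{P_0+N-W(y)} .$$

At a fixed price per gradient, $W$ is the part of the bill that buys nothing. From now on we rescale so that $c=M=1$, and write $\ell=\kappa-1$.

**Remark 1** (Pre-specified Step Sizes). Take $G(x)=\frac12\|x-x^*\|^2$ with $\|x^*\|^2=1/P_0$, unit noise, and i.i.d. $y_j$. SGD with step sizes fixed in advance has mean squared error $t_0^2/P_0+\mathbb E[1/y_1]\sum_{j\ge1}t_j^2$, for weights $t_j$ that sum to one. This is at least $1/(P_0+J/\mathbb E[1/y_1])$. So the penalty in [1] is real for that algorithm: unless $y_1$ is constant, it loses a number of gradients linear in $J$.

### B. Capped Iterations and Heavy Intervals

For $\theta\in(0,1]$, define the usable counts and their running total by

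$$u_j=\min\{y_j,\ \theta P_{j-1}\},\qquad P_j=P_{j-1}+u_j .$$

Iteration $j$ is *capped* if $u_j=\theta P_{j-1}$. For an interval $I$ of iterations, put $U_I=\sum_{k\in I}u_k$ and $Q_I=\sum_{k\in I}u_k^2$. An interval ending at $j$ is *heavy* if $Q_I\ge\theta^2P_{j-1}^2$. Let

$$S=\max\Big\{\sum_{I\in\mathcal I}\frac{Q_I}{U_I}\ :\ \mathcal I\text{ is a family of disjoint heavy intervals}\Big\}.$$

The ratio $Q_I/U_I$ is the average size of an iteration, as seen by a random gradient in $I$. It is at most $U_I$, so $S\le P_J$. We will show that the waste is of order $\sum_j(y_j-u_j)+S$, for $\theta$ of order $1/\sqrt\kappa$.

### C. An Online Algorithm

Take $\theta=1/(64\sqrt\kappa)$. The server learns $y_j$ only at the start of iteration $j$. It keeps an estimate $z_j$, an anchor $s$ and a weight $A$. Initially $z_0=s=0$ and $A=P_0^2$.

**Iterations.** Iterations are grouped into blocks. Let $U_j$ and $Q_j$ be the sums of $u_k$ and $u_k^2$ over the current block up to $j$. Let $\bar x_j$ be the $u$-weighted average of the block's query points, with $\bar x=s$ before the first query. All active workers are queried at

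$$x_j=\frac{\alpha_jz_{j-1}+f_js+h_j\bar x_{j-1}}{\alpha_j+f_j+h_j},\qquad \alpha_j=u_jP_{j-1},\quad f_j=2\ell u_j^2,\quad h_j=\frac{Au_j}{2U_j}.$$

With $g_j$ the average of their gradients, the server sets

$$r_j=g_j+z_{j-1}-x_j,\qquad z_j=z_{j-1}-\frac{u_j}{P_j}\,r_j . \tag{1}$$

**Closing a block.** Let $P$ be the running total at the start of the block. If the block has become heavy, it closes with $\chi=1$. Otherwise, if $U_j\ge P/64$, it closes with $\chi=0$. Writing $U,Q$ for its totals and summing over its iterations $k$, set

$$m_s=\frac A2-\sum_kf_k,\qquad m_k=\alpha_k+\frac{Au_k}{2U}+\chi f_k,\qquad A'=m_s+\sum_km_k,$$

$$s'=\frac1{A'}\Big(m_ss+\sum_km_kx_k-4\chi\frac QU\sum_ku_kr_k\Big).$$

The next block uses $s'$ and $A'$. The last term of $s'$ is one gradient step that compensates for all bursts in the block. Its noise is averaged over the whole block, which is why it costs only $O(Q/U)$.

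**Theorem 1** (Online Error Bound). *Let $\theta=1/(64\sqrt\kappa)$. For every sequence $y$ and every $J$,*

$$\mathbb E\|z_J-x^*\|^2\le\frac{P_J+33S}{P_J^2}.$$

*Consequently $W(y)\le\sum_j(y_j-u_j)+33S$.*

### D. A Matching Lower Bound

**Theorem 2** (Unavoidable Waste). *For every sequence $y$ we have $W(y)\ge0$. If $\kappa\ge2^{16}$ and $\theta=256/\sqrt\kappa$, then*

$$W(y)\ge\sum_j(y_j-u_j)+\frac S{10}.$$

In the hard instance, each stochastic gradient reveals one vector from a long list, and each distinct vector is worth one sample. Only a window of the list can be reached at any time. Workers in the same iteration draw from the same window, and their collisions are wasted. A window of size $m$ causes about $Q_I/m$ collisions during $I$. Enforcing it with a smooth convex function gives away about $P^2/(\kappa m)$ samples of information. The first quantity wins on heavy intervals.

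**Remark 2** (Value of Forecasts). The two theorems differ only in absolute constants. Up to those constants, knowing all future preemptions does not reduce even the second-order term of the error.

**Remark 3** (A Simpler Upper Bound). Cauchy–Schwarz gives $Q_I/U_I\le\sum_{k\in I}u_k^3/Q_I$. Hence

$$S\le\sum_j\frac{u_j^3}{(\theta P_{j-1})^2}. \tag{2}$$

This charges each iteration separately. Section V shows that it can be too large by an unbounded factor.

## IV. Worker Sequences with No Waste

The constants above are large, but the point at which waste first appears can be located closely. Put $N_j=\sum_{i\le j}y_i$, and define the *effective number of iterations*

$$K_j=\frac{(P_0+N_j)^2}{\sum_{i\le j}y_i^2}.$$

For a given total $N_j$, volatility lowers $K_j$.

**Theorem 3** (When Volatility Is Free).

*(i) If $K_j\ge2\kappa$ for all $j\le J$, then $\mathcal E(y)=1/(P_0+N)$ exactly, and an online algorithm attains this value. If $(\kappa-1)y_j\ge P_0+N_{j-1}$ for all $j$, then $K_j\ge\kappa$ for all $j$ suffices.*

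*(ii) If $K_J<\kappa$, then $W(y)\ge c_0\,(1/K_J-1/\kappa)^2(P_0+N)$ for an absolute constant $c_0>0$.*

Under (i), a volatile cluster is exactly as good as one worker computing the same number of gradients in sequence. The second sentence of (i) shows that the threshold $\kappa$ in (ii) cannot be raised.

## V. Waste on Spot and Preemptible Instances

We now apply these results to the settings of [1]. All $\Theta$ constants are absolute.

**Fixed Bids and Independent Preemptions.** With i.i.d. spot prices and fixed bids, or with independent preemptions, the counts $y_j$ are i.i.d. copies of some $Y\ge1$. Suppose $\mu=\mathbb EY<\infty$, and define

$$\rho(t)=\frac{\mu}{\mathbb E\min\{Y,t\}}-1 .$$

**Corollary 1** (Penalty for I.I.D. Volatility). *Let $P_0\le1$ and $\kappa\ge2^{20}$. As $J\to\infty$, the lower and upper limits of $\mathbb EW$ are both*

$$\Theta\Big(\sqrt\kappa\,\Big[\mu\log\frac\kappa{P_0}+\int_1^\infty\rho(t)\,dt\Big]\Big).$$

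*They are finite if and only if $\mathbb EY^2<\infty$. If $\Pr(Y\ge\mu/2)\ge1/2$, they are*

$$\Theta\Big(\sqrt\kappa\,\Big[\mu\log\frac{\kappa\mu}{P_0}+\frac{\operatorname{Var}Y}{\mu}\Big]\Big).$$

A steady cluster also pays the first term of the last expression. Volatility adds a one-time charge, in place of the linear loss in Remark 1. For the two-bid strategy of [1], $Y$ equals $n$ with probability $\gamma$ and $n_1$ otherwise, and the integral equals $\mu\ln n_1+\frac\mu\gamma\ln\frac\mu{n_1}-(n-1)$.

**Periodic Availability.** With a good initial point, no gradient is lost to the cap and heavy intervals account for all the waste.

**Corollary 2** (Periodic Clusters). *Let $y$ be periodic, and let $a=\sum y_j$ and $q=\sum y_j^2$ over one period. Put $\bar y=q/a$. Suppose $a\le P_0\le N$ and $q\le P_0^2/(2^{12}\kappa)$. Then $W=0$ if $\kappa\bar y\le P_0/2$, and*

$$W=\Theta(\kappa\bar y^2/P_0)\qquad\text{if }\kappa\bar y\ge2^{20}P_0 .$$

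Here only the first two moments of the pattern matter. For example, one burst of $n$ workers per $n^2$ single-worker iterations has $\bar y\le2$. For this pattern, (2) overestimates the waste by a factor of order $n$.

**Growing Clusters.** Theorem 5 of [1] provisions $\lceil n_0\eta^{j-1}\rceil$ workers in iteration $j$. Even without preemptions, there is an exact limit on efficient growth.

**Corollary 3** (Largest Efficient Growth Rate). *Let $y_j=\lceil n_0\eta^{j-1}\rceil$ with $\eta>1$. Then $W/N\to0$ as $J\to\infty$ if and only if $\eta\le(\kappa+1)/(\kappa-1)$.*

## VI. Discussion and Conclusion

We have determined how many gradients are necessarily wasted on any sequence of worker counts. The expected reciprocal in [1] describes SGD with pre-specified step sizes. The limit for all algorithms depends instead on how concentrated the worker counts are, and it can be reached online.

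The results have limits. Theorems 1 and 2 match only after a large constant change in $\kappa$, and the exact waste remains open. Our upper bounds are for the distance to the optimum, and our algorithms use the problem parameters. The lower bounds need high dimension and noise whose law depends on the query point. We count gradients and do not model stragglers or changing prices. Optimizing bids against the waste formula is a natural next step.

## Appendix

Write $H(x)=G(x)-G^*-\frac12\|x-x^*\|^2$. This function is convex and $\ell$-smooth, with minimum $H(x^*)=0$. By [14, Theorem 2.1.5], for all $x,x'$,

$$H(x')\ge H(x)+\langle\nabla H(x),x'-x\rangle+\tfrac1{2\ell}\|\nabla H(x')-\nabla H(x)\|^2 . \tag{3}$$

In particular $\|\nabla H\|^2\le2\ell H$. The initial condition reads $\|x^*\|^2+2H(0)\le1/P_0$.

For the update (1), put $e_j=z_j-x^*$, $v_j=\nabla H(x_j)$ and $\xi_j=g_j-\nabla G(x_j)$. Then $r_j=v_j+e_{j-1}+\xi_j$ and $P_je_j=P_{j-1}e_{j-1}-u_j(v_j+\xi_j)$. The noise $\xi_j$ is conditionally centered, with variance at most $1/y_j\le1/u_j$. Therefore

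$$\mathbb E\,P_j^2\|e_j\|^2\le\mathbb E\big[P_{j-1}^2\|e_{j-1}\|^2-2\alpha_j\langle v_j,e_{j-1}\rangle+u_j^2\|v_j\|^2\big]+u_j . \tag{4}$$

### Proof of Theorem 1

At the start of a block, let $P$ and $e$ be the current total and error, and put $\Phi=P^2\|e\|^2+2AH(s)$. Let $S'$ be the sum of $Q/U$ over the heavy blocks closed so far, so $S'\le\min\{S,P\}$. We prove by induction over blocks that

$$A\ge P^2/4,\qquad \mathbb E\Phi\le P+33S' .$$

Both hold initially.

*Block sizes.* The closing rules and $u_j\le\theta P_{j-1}$ give, throughout the block,

$$U_j\le P/32,\qquad Q_j\le2\theta^2(65P/64)^2,\qquad \ell Q_j\le3P^2/4096 .$$

Thus $4\ell Q_j\le A/2$, and in particular $m_s\ge0$. Let $P'$ be the total when the block closes. Then $\sum_k\alpha_k\ge(P'^2-P^2)/3$, and $A'=A+\sum_k\alpha_k-2(1-\chi)\ell Q$. If $\chi=0$, then $P'^2-P^2\ge P^2/32$, so $2\ell Q\le(P'^2-P^2)/12$. In both cases $A'\ge P'^2/4$.

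*Inside a block.* Let $\bar H_k$ be the $u$-weighted average of $H$ over the block's queries up to $k$, with initial value $H(s)$. The definition of $x_k$ and convexity give

$$\begin{aligned}\alpha_k\langle v_k,e_{k-1}\rangle&=\alpha_k\langle v_k,x_k-x^*\rangle+f_k\langle v_k,x_k-s\rangle+h_k\langle v_k,x_k-\bar x_{k-1}\rangle\\&\ge\alpha_kH(x_k)+f_k\big(H(x_k)-H(s)\big)+\tfrac A2(\bar H_k-\bar H_{k-1}).\end{aligned}$$

Sum (4) over the block up to any $j$:

$$\mathbb E\Big[P_j^2\|e_j\|^2+2\Big(\frac A2-\sum_kf_k\Big)H(s)+2\sum_k\Big(\alpha_k+\frac{Au_k}{2U_j}+f_k\Big)H(x_k)-\sum_ku_k^2\|v_k\|^2\Big]\le\mathbb E\Phi+U_j . \tag{5}$$

Since $u_k^2\|v_k\|^2\le f_kH(x_k)$, it follows that

$$P_j^2\,\mathbb E\|e_j\|^2\le P_j+33S' . \tag{6}$$

This is the claimed bound. It also shows that $\mathbb E\|e_{k-1}\|^2\le34/P$ for each $k$ in the block.

*Closing with $\chi=0$.* Cancel $u_k^2\|v_k\|^2$ in (5) against $2f_kH(x_k)$, and apply Jensen's inequality. The new potential satisfies $\mathbb E\Phi'\le\mathbb E\Phi+U$.

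*Closing with $\chi=1$.* Let $i$ range over the block and an extra index $s$, with $x_s=s$ and $v_s=\nabla H(s)$. Put

$$b=4\ell Q,\qquad\zeta=\frac1U\sum_ku_k(e_{k-1}+\xi_k),\qquad \bar v=\ell\Big(s'-\frac1{A'}\sum_im_i\big(x_i-v_i/\ell\big)\Big).$$

Apply (3) with $x=s'$ and $x'=x_i$. Sum with weights $m_i$, and maximize over the value of $\nabla H(s')$. This gives

$$2A'H(s')\le2\sum_im_iH(x_i)+\frac1\ell\Big(A'\|\bar v\|^2-\sum_im_i\|v_i\|^2\Big). \tag{7}$$

By the definition of $s'$,

$$A'\bar v=m_sv_s+\sum_k\Big(m_k-\frac{bu_k}U\Big)v_k+b(-\zeta).$$

These weights sum to $A'$, and $m_k-bu_k/U\ge f_k$ because $b\le A/2$. The variance identity for a weighted mean yields

$$\begin{aligned}A'\|\bar v\|^2-\sum_im_i\|v_i\|^2&\le b\|\zeta\|^2-b\|\zeta+\bar v\|^2-\sum_kf_k\|v_k-\bar v\|^2\\&\le2b\|\zeta\|^2-\sum_kf_k\big(\|\bar v\|^2+\|v_k-\bar v\|^2\big)\\&\le2b\|\zeta\|^2-\ell\sum_ku_k^2\|v_k\|^2 .\end{aligned}$$

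The second line uses $\|\bar v\|^2\le2\|\zeta+\bar v\|^2+2\|\zeta\|^2$ and $\sum_kf_k=b/2$.

With (5) and (7), we get $\mathbb E\Phi'\le\mathbb E\Phi+U+8Q\,\mathbb E\|\zeta\|^2$. The $\xi_k$ are martingale differences, so $\mathbb E\|\zeta\|^2\le2/U+68/P$. As $U\le P/32$, we have $8Q\,\mathbb E\|\zeta\|^2\le33Q/U$. This completes the induction.

Finally, $P_J^2/(P_J+33S)\ge P_J-33S$ gives the bound on $W$. ∎

### Reduction to Span Strategies

A *finite instance* consists of:

- a point $x^*\in\mathbb R^m$;
- a convex $\ell$-smooth $H$ with minimum $H(x^*)=0$ and $\|x^*\|^2+2H(0)\le1/P_0$;
- laws $\pi(x)$ on a fixed finite subset of $\mathbb R^m$, continuous in $x$, with mean $x^*-\nabla H(x)$ and variance at most $1$.

A *span strategy* knows the instance and may be randomized. In iteration $j$, it picks $y_j$ points in the span of the samples from earlier iterations. At each point $x$ it draws an independent sample from $\pi(x)$.

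**Lemma 1** (Span Strategies Suffice). *Suppose that on some finite instance, every span strategy has $\mathbb E\operatorname{dist}(x^*,\text{span of its samples})^2\ge r$. Then $\mathcal E(y)\ge r$.*

*Proof.* We use the rotation and soft projection of [17]. Choose $\epsilon>0$ small, then $B$ large, then $d$ large. Let $\Omega:\mathbb R^m\to\mathbb R^d$ be a uniformly random linear isometry. Put $h(x)=H(x)-\langle x^*,x\rangle$ and $\varphi(w)=w/\sqrt{1+\|w\|^2/B^2}$.

We have $\|\varphi\|\le B$, $\|D\varphi\|\le1$ and $\|D^2\varphi\|=O(1/B)$. Also $\nabla h$ is bounded, being minus the mean of $\pi$. So the curvature of $h(\Omega^\top\varphi(w))$ lies in $[-\delta,\ell+\delta]$, with $\delta=O(1/B)$ independent of $d$. Define

$$G(w)=\tfrac{1+\delta}2\|w\|^2+(1-\epsilon)h(\Omega^\top\varphi(w)).$$

For large $B$, this is $1$-strongly convex and $\kappa$-smooth. With $x=\Omega^\top\varphi(w)$ we have $\|x\|\le\|w\|$, so

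$$G(0)-G(w)\le(1-\epsilon)\big(h(0)-h(x)-\tfrac12\|x\|^2\big)\le\frac1{2P_0}.$$

The minimizer is within $\|\nabla G(\Omega x^*)\|$ of $\Omega x^*$. This tends to $0$ as $\epsilon\to0$ and $B\to\infty$, uniformly in $d$ and $\Omega$.

A worker draws $o\sim\pi(\Omega^\top\varphi(w))$ and returns $(1+\delta)w-(1-\epsilon)D\varphi(w)\Omega o$. This satisfies Assumption 2. We may give the algorithm $\Omega o$ itself, and assume that its output $\hat w$ has norm at most $B$.

Fix the algorithm's seed and one of the finitely many possible sample sequences. Let $F$ be the span of the samples before some iteration. A query $w$ in that iteration depends on $\Omega$ only through $\Omega|_F$. Given this restriction, $\Omega|_{F^\perp}$ is a uniform isometry into $(\Omega F)^\perp$. Hence

$$\mathbb E\operatorname{dist}(\Omega^\top\varphi(w),F)^2\le\frac{mB^2}{d-m}.$$

The same holds for $\Omega^\top\hat w$ and the final span. By a union bound, with probability $1-o(1)$ as $d\to\infty$, all these distances are $o(1)$ for all sample sequences at once.

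For such an $\Omega$, consider the span strategy that simulates the algorithm and projects each $\Omega^\top\varphi(w)$ onto $F$. Since $\pi$ is uniformly continuous on the ball of radius $B$, the two laws of the sample sequence are $o(1)$ apart in total variation. Thus $\mathbb E\|\hat w-\Omega x^*\|^2\ge r-o(1)$. Choose an $\Omega$ that attains at least this average, and take the limits. ∎

### Proof of Theorem 2

Let $T$ be a large integer. We construct samples of variance at most $T$, and let each worker return the average of $T$ of them. This is a finite instance. We only help a span strategy by letting it draw and see $Ty_j$ individual samples in iteration $j$. A set of $k$ vectors is said to have *mass* $k/T$.

**Step 1: The instance.** Put $a_e=2^eP_0$, and call $(a_{e-1},a_e]$ *epoch* $e$, for $e\ge1$. The instance is built from finitely many *barriers* $(g,m)$, with position $g>P_0$ and tolerance $m>0$. We choose them in Step 4.

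A barrier in epoch $e$ consists of $e$ *gates*, numbered $k=0,\dots,e-1$. Gate $0$ is at $g$, and gate $k\ge1$ is at $a_{e-k}$. Gate $k$ has tolerance $2^{-k/2}m/4$, so the tolerances sum to less than $m$. A gate of tolerance $m'$ has *height* $1/(\ell m')$.

Let $D_e$ be the total height of the gates in epoch $e$, and let $C_e=\sum_{e'\ge e}D_{e'}$. Step 5 will verify that

$$a_eD_e\le1/16\quad\text{for all }e. \tag{8}$$

This implies $C_1\le1/(16P_0)$. Put $R^2=1/P_0-2C_1$.

Place *pieces* $i=1,2,\dots$ at the positions $P_0+i/T$, up to the end of the last epoch containing a barrier. Let $e(i)$ be the epoch of piece $i$. Let $b_i$ be the total height of the gates at or after its position, so $b_i\le C_{e(i)}$. Choose vectors with

$$\|x^*\|^2=R^2,\qquad\langle o_i,x^*\rangle=R^2+C_{e(i)},\qquad\langle o_i,o_k\rangle=R^2+C_{\min\{e(i),e(k)\}}+T\,\mathbf 1_{i=k}.$$

Step 2 shows that this Gram matrix is positive definite. The vectors $v_i=x^*-o_i$ then satisfy

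$$\langle v_i,x^*\rangle=-C_{e(i)},\qquad\|v_i\|^2\le T,\qquad\langle v_i,o_k\rangle=-T\,\mathbf 1_{i=k}\ \text{ if }e(k)\le e(i). \tag{9}$$

Define

$$H(x)=\max_{\lambda\ge0,\ \sum\lambda_i\le1}\ \sum_i\lambda_i\big(b_i+\langle v_i,x\rangle\big)-\frac1{2\ell}\Big\|\sum_i\lambda_iv_i\Big\|^2 . \tag{10}$$

This is the Moreau envelope of a maximum of affine functions, so it is convex and $\ell$-smooth. The $v_i$ are linearly independent, so the maximizer $\lambda(x)$ is unique and continuous. We have $\nabla H=\sum_i\lambda_iv_i$, $H\ge0$, $H(x^*)=0$ and $H(0)\le C_1$.

A sample at $x$ equals $o_i$ with probability $\lambda_i(x)$. Otherwise it is a *free sample* $x^*\pm\sqrt T\,\mathbf e$. Here the sign is uniform, and $\mathbf e$ is uniform among $T^3$ further orthonormal directions. The mean is $x^*-\nabla H(x)$. Every sample is within $\sqrt T$ of $x^*$, so the variance is at most $T$.

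With probability $1-o(1)$ as $T\to\infty$, no further direction is drawn twice. The free samples then have the inner products of pieces in one more epoch, with $C=0$.

**Step 2: Each distinct sample counts once.** Take any set of pieces, and project them out epoch by epoch. The point $x^*$ and all vectors of later epochs have the same projection. Their Gram matrix therefore keeps its form, with $R^2$ replaced by the squared residual $r$ of $x^*$.

Projecting out mass $n$ in epoch $e$ reduces $r$ by $n(r+C_e)^2/(1+n(r+C_e))$. Equivalently, it increases $q=1/(r+C_e)$ by exactly $n$. Passing to the next epoch replaces $q$ by $q/(1-qD_e)$.

Initially $q=1/(1/P_0-C_1)$, which exceeds $P_0$ by at most $\min\{P_0/15,\ \sum_ea_e^2D_e\}$. Suppose $q\le2a_e$ at the end of epoch $e$. Then $qD_e\le1/8$ by (8), so the jump is at most $5a_e^2D_e\le5a_e/16$. The supposition holds by induction, because

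$$q\le a_e+\frac{P_0}{15}+\frac5{16}\sum_{e'<e}a_{e'}\le2a_e .$$

Applied to all pieces, this calculation is block Gaussian elimination with positive definite pivots. So the Gram matrix is positive definite. Applied to the samples drawn, it gives

$$\operatorname{dist}(x^*,\text{span})^{-2}\le X_J+6\sum_ea_e^2D_e, \tag{11}$$

where $X_j$ is $P_0$ plus the mass of distinct samples after iteration $j$.

**Step 3: Barriers hold.** Consider a gate at position $g$ in epoch $e$, with tolerance $m'$. Call it *shut* if the unseen pieces of epoch $e$ at positions up to $g$ have mass greater than $m'$. We claim that if it is shut at the start of an iteration, then all samples up to and including that iteration are pieces at positions up to $g$.

The gate was also shut earlier, so by induction a query $x$ lies in the span of such pieces. Let $\lambda$ maximize (10) over the face where $\sum_i\lambda_i=1$ and only positions up to $g$ are used. Some unseen piece $i$ of epoch $e$ in that range has $\lambda_i<1/(Tm')$. By (9), the partial derivative of the objective in $\lambda_i$ is

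$$b_i+\frac{C_e}\ell-\frac{T\lambda_i}\ell\ >\ b_i-\frac1{\ell m'}+\frac{C_e}\ell\ \ge\ 0 .$$

For a piece $i'$ beyond $g$, the partial derivative is $b_{i'}+C_{e(i')}/\ell$. This is smaller, since $b_{i'}\le b_i-1/(\ell m')$. On the support of $\lambda$, the partial derivatives are at least that of $i$. So $\lambda$ satisfies the optimality conditions of the full problem, which proves the claim.

Now take a barrier $(g,m)$. If $g-X_{j-1}\ge m+1/T$, then the unseen mass at positions up to $g$ is at least $m$, so one of its gates is shut. All samples through iteration $j$ are then pieces at positions up to $g$, and we say that the barrier *holds*.

**Step 4: Counting collisions.** Let $\mathcal I$ attain the maximum defining $S$. Put

$$w_j=\begin{cases}u_j/2&\text{if }j\text{ is capped},\\ u_j^2/(5U_I)&\text{if }j\text{ is uncapped and }j\in I\in\mathcal I,\\0&\text{otherwise.}\end{cases}$$

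Let $\bar X_j=P_j-\sum_{i\le j}w_i$ and $Z=\sum_jw_j$. Then $P_j/2\le\bar X_j\le P_j$, and

$$Z\ge S/5,\qquad Z\ge\tfrac12\sum_{j\text{ capped}}u_j .$$

For each capped $j$, use the barrier $(\bar X_j,\ u_j/4)$. For each $I\in\mathcal I$ starting at $i$, use the barrier $(\bar X_{i-1}+2U_I,\ U_I)$.

We show by induction that $X_j\le\bar X_j+o(1)$ with probability $1-o(1)$, uniformly over strategies. If $j$ is capped, its own barrier holds and $X_j\le\bar X_j$. If $w_j=0$, use $X_j\le X_{j-1}+y_j$.

Otherwise $j\in I$ and $y_j=u_j\le U_I$. The barrier $(g,U_I)$ holds, because $g-\bar X_{j-1}>U_I$. Let $\omega\ge g-\bar X_{j-1}-o(1)$ be the unseen mass at positions up to $g$.

Group these unseen pieces by their epoch and their value $b_i$. The number of groups is bounded independently of $T$. By symmetry and uniqueness, $\lambda(x)$ is constant on each group at every query. Groups with fewer than $\sqrt T$ members have total mass $o(1)$. In the other groups, $\lambda_i\le T^{-1/2}$. Such a piece stays unseen with probability at least $\exp(-(1+o(1))\Lambda_i)$, where $\Lambda_i$ is the sum of its probabilities over the $Ty_j$ draws.

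Since $\sum_i\Lambda_i\le Ty_j$, Jensen's inequality bounds the expected remaining mass below by $\omega\exp(-y_j/\omega)-o(1)$. Changing one draw changes this mass by at most $1/T$, so its variance is $O(1/T)$ by the Efron–Stein inequality.

Both $\omega\exp(-y/\omega)$ and $\omega(1-\exp(-y/\omega))$ increase with $\omega$, and $g-\bar X_{j-1}\le2U_I$. Therefore, with probability $1-o(1)$,

$$X_j\le\bar X_{j-1}+2U_I\Big(1-\exp\Big(-\frac{y_j}{2U_I}\Big)\Big)+o(1)\le\bar X_{j-1}+y_j-\frac{y_j^2}{5U_I}+o(1).$$

This completes the induction.

**Step 5: The cost of the barriers.** Give each barrier a size $\sigma$, equal to $Q_I/U_I$ for an interval and to $u_j$ for a capped iteration. The sizes sum to at most $7Z$.

Consider a barrier in epoch $e$, and let $j$ be the last iteration it serves. For an interval, $a_e<2g\le4P_j\le8P_{j-1}$. For a capped iteration, $a_e\le4P_{j-1}$. In both cases,

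$$\frac{a_e^2}{\ell m}\le\frac{64\,\sigma}{\ell\theta^2}. \tag{12}$$

Also $P_j\le2\bar X_j\le2g\le2a_e$. By disjointness, the barriers of each kind in epoch $e$ have total size at most $2a_e$. Hence $\sum a_e/(\ell m)\le256/(\ell\theta^2)$ over the barriers of any one epoch.

Gate $k$ has height $4\cdot2^{k/2}/(\ell m)$ and lies $k$ epochs before its barrier. Since $\ell\theta^2\ge2^{16}-1$,

$$a_eD_e\le\sum_{k\ge0}4\cdot2^{-k/2}\cdot\frac{256}{\ell\theta^2}\le\frac1{16},$$

which is (8). Similarly, (12) gives

$$6\sum_ea_e^2D_e\le6\sum_{k\ge0}4\cdot2^{-3k/2}\cdot\frac{64\cdot7Z}{\ell\theta^2}\le\frac Z2 .$$

Let $T\to\infty$ in (11) and apply Lemma 1. We obtain

$$1/\mathcal E(y)\le\bar X_J+Z/2=P_J-Z/2\le P_J-S/10 .$$

With no barriers at all, the construction works for every $\kappa$, and (11) gives $1/\mathcal E(y)\le P_0+N$. ∎

### Proof of Theorem 3

*Part (i).* Use (1) with $u_j=y_j$, so that $P_j=P_0+N_j$ and $\alpha_j=y_jP_{j-1}$. Start from $x_0=0$ and $A_0=P_0^2$, and set

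$$x_j=\frac{A_{j-1}x_{j-1}+\alpha_jz_{j-1}}{A_{j-1}+\alpha_j},\qquad A_j=A_{j-1}+\alpha_j-(\ell y_j^2-\alpha_j)_+ .$$

Since $2\alpha_j=P_j^2-P_{j-1}^2-y_j^2$, we have $A_j\ge P_j^2/2-\kappa\sum_{i\le j}y_i^2$. If $\ell y_i\ge P_{i-1}$ for all $i$, then $A_j=P_j^2-\kappa\sum_{i\le j}y_i^2$. Either hypothesis therefore gives $A_j\ge0$. By (3),

$$\alpha_j\langle v_j,e_{j-1}\rangle\ge(A_{j-1}+\alpha_j)H(x_j)-A_{j-1}H(x_{j-1})+\frac{\alpha_j}{2\ell}\|v_j\|^2 .$$

Insert this in (4) and use $\|v_j\|^2\le2\ell H(x_j)$. The expectation of $P_j^2\|e_j\|^2+2A_jH(x_j)$ then grows by at most $y_j$ in iteration $j$. It starts at no more than $P_0$, so $\mathbb E\|e_J\|^2\le1/P_J$. Theorem 2 gives equality.

*Part (ii).* Put $P=P_0+N$ and $Q=\sum_jy_j^2$. Let $\epsilon>0$, with $\epsilon P$ below a small absolute constant. All $O(\cdot)$ constants here are absolute. Put $T_j=\prod_{k<j}(1+\epsilon y_k)$, and define $C$ and $V$ by

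$$C+V=\epsilon/T_J,\qquad C=(V+N\epsilon^2)/\ell .$$

Then $C=\epsilon/\kappa+O(\epsilon^2N)$ and $V\ge\epsilon/4$. Choose $x^*$ and $v$ in a plane with

$$\|x^*\|^2=1/P_0-2C+V/\ell,\qquad\|v\|^2=V,\qquad\langle v,x^*\rangle=-C .$$

This is possible because $C^2\le V\|x^*\|^2$. Add a large number of further coordinates, and write $x'$ for the part of $x$ in them. Define

$$H(x)=\max_{0\le t\le1,\ \|\tau\|_\infty\le t\epsilon}\ t\big(C+\langle v,x\rangle\big)+\langle\tau,x'\rangle-\frac{t^2V+\|\tau\|^2}{2\ell}.$$

This is the Moreau envelope of $(C+\langle v,x\rangle+\epsilon\|x'\|_1)_+$. It has minimum $H(x^*)=0$ and gradient $tv+\tau$.

A sample is $x^*-tv-\tau+\zeta$, where $\zeta$ is a uniformly random signed unit vector along one of the further coordinates. To get finite support, round $t$ and $\tau$ without bias to fine grids containing $1$ and $0,\pm\epsilon$, respectively. This adds an arbitrarily small variance, which we remove by an arbitrarily small rescaling of the instance. With enough coordinates, the probability that any is drawn twice is negligible, and we exclude that event.

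We claim that $t=1$ at every query of a span strategy. Suppose this has held so far, and put $o=x^*-v$. Each sample is then $o_i=o-\tau_i+\zeta_i$. Here $\tau_i$ is supported on coordinates drawn in earlier iterations, and $\|\tau_i\|_\infty\le\epsilon$.

Define $p=\sum_ip_i\zeta_i$ recursively by $p_i=1+\langle p,\tau_i\rangle$. Then $\langle p,o_i\rangle=1$ for every $i$. For a sample from iteration $j$, we have $|p_i|\le1+\epsilon\sum_{k<j}y_kT_k=T_j$. Every $x$ in the span thus has the form

$$x=\beta o+x',\qquad\beta=\langle p,x'\rangle,\qquad|\beta|\le T_J\|x'\|_1 .$$

Consequently $\langle v,x\rangle=-\beta(C+V)\ge-\epsilon\|x'\|_1$. After maximizing over $\tau$, the objective is concave in $t$. Its derivative at $t=1$ is

$$C+\langle v,x\rangle-\frac V\ell+\epsilon\sum_i\Big(|x'_i|-\frac\epsilon\ell\Big)_+\ \ge\ C-\frac{V+N\epsilon^2}\ell=0 ,$$

since $x'$ has at most $N$ nonzero coordinates. This proves the claim. It also gives $H(0)=C-V/(2\ell)$, so the initial condition holds.

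Next, $\|p\|^2\le\Gamma:=\sum_jy_jT_j^2=N+\epsilon(N^2-Q)+O(\epsilon^2N^3)$. Hence

$$\operatorname{dist}(x^*,\text{span})^2\ge\min_\beta\Big\{\|x^*-\beta o\|^2+\frac{\beta^2}\Gamma\Big\}=\|x^*\|^2-\frac{\langle o,x^*\rangle^2}{\|o\|^2+1/\Gamma}.$$

The three quantities on the right satisfy

$$\|x^*\|^2=\frac1{P_0}-\frac\epsilon\kappa+O(\epsilon^2N),\qquad0\le\langle o,x^*\rangle\le\frac1{P_0},$$

$$\|o\|^2+\frac1\Gamma=\frac1{P_0}+\frac1N+\frac{\epsilon Q}{N^2}+O(\epsilon^2N).$$

The squared distance is therefore at least $1/P+\epsilon\gamma-O(\epsilon^2P)$, where $\gamma=Q/P^2-1/\kappa\in(0,1)$. Take $\epsilon$ to be a small constant times $\gamma/P$, and apply Lemma 1. ∎

### Proof of Corollary 1

Let $t_j=\theta P_j$ and $m(t)=\mathbb E\min\{Y,t\}$. Given the past, $t_j-t_{j-1}$ has mean $\theta m(t_{j-1})$. Also $t_j\le2t_{j-1}$ and $t_j\to\infty$. Comparing sums with integrals, every nonincreasing $F\ge0$ satisfies

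$$\frac1\theta\int_{t_0}^\infty F\ \le\ \mathbb E\sum_{j\ge1}F(t_{j-1})\,m(t_{j-1})\ \le\ \frac2\theta\int_{t_0/2}^\infty F . \tag{13}$$

Since $\rho(t)m(t)=\mathbb E(Y-t)_+$, the choice $F=\rho$ bounds $\mathbb E\sum_j(y_j-u_j)$ on both sides.

For $S$, use (2) and $\min\{Y,t\}^3\le6\int_0^ts(Y-s)_+\,ds$. These give $\mathbb E\min\{Y,t\}^3/t^2\le F(t)m(t)$ for the nonincreasing function $F(t)=6t^{-2}\int_0^ts\rho(s)\,ds$. For $s\le1$ we have $\rho(s)=\mu/s-1$. Hence, for $t\le1/4$,

$$\int_t^\infty F\le6\int_t^\infty\rho+6\mu,\qquad\int_t^1\rho=\Theta\big(\mu\log(1/t)\big).$$

For both values of $\theta$, we have $t_0\le1/4$ and $\log(1/t_0)=\Theta(\log(\kappa/P_0))$. Theorems 1 and 2 now give the first formula.

For $t\ge1$ we have $1\le m(t)\le\mu$. So $\int_1^\infty\rho$ lies between $\mathbb E(Y-1)^2/(2\mu)$ and $\mathbb E(Y-1)^2/2$, which proves the finiteness criterion.

Under the last hypothesis, $\min\{t,\mu\}/4\le m(t)\le\min\{t,\mu\}$. Thus

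$$\max\Big\{\mu\ln\mu-\mu,\ \frac{\operatorname{Var}Y}{2\mu}\Big\}\le\int_1^\infty\rho\le4\mu\ln\mu+\frac{2\operatorname{Var}Y}\mu ,$$

which gives the second formula. ∎

### Proof of Corollary 2

We have $\sum_{i\le j}y_i^2\le\bar y(N_j+a)\le\bar y(P_0+N_j)$. So $K_j\ge P_0/\bar y$, and Theorem 3 gives the first claim.

For both values of $\theta$, we have $q\le\theta^2P_0^2$. Hence $u_j=y_j$, and every heavy interval is at least one period long, so $Q_I/U_I\le2\bar y$. The number of disjoint heavy intervals is at most

$$\sum_j\frac{y_j^2}{\theta^2P_{j-1}^2}\le\sum_{i\ge0}\frac q{\theta^2(P_0+ia)^2}\le\frac{2\bar y}{\theta^2P_0}.$$

Theorem 1 gives the upper bound.

Conversely, during the first $\lfloor P_0/a\rfloor$ periods, $P_j\le2P_0$ and the squared counts sum to at least $\bar yP_0/2$. Group whole periods into intervals with $4\theta^2P_0^2\le Q_I\le5\theta^2P_0^2$. This gives at least $\lfloor\bar y/(10\theta^2P_0)\rfloor\ge1$ heavy intervals, each with $Q_I/U_I=\bar y$. Apply Theorem 2. ∎

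### Proof of Corollary 3

We have $K_J\to(\eta+1)/(\eta-1)$. If $\eta>(\kappa+1)/(\kappa-1)$, this limit is below $\kappa$, and Theorem 3 gives $\liminf W/N>0$.

Otherwise, run SGD with the fixed step size $\alpha=1-1/\eta\le2/(\kappa+1)$. The exact gradient step contracts distances by the factor $1/\eta$. The mean squared error is therefore at most

$$\frac{\eta^{-2J}}{P_0}+\alpha^2\sum_{j\le J}\frac{\eta^{-2(J-j)}}{y_j}\le\frac{\eta^{-2J}}{P_0}+\frac\alpha{n_0\eta^{J-1}}=\frac{1+o(1)}N .\qquad∎$$

## References

[1] X. Zhang, J. Wang, G. Joshi, and C. Joe-Wong, "Machine learning on volatile instances," in *Proc. IEEE INFOCOM*, 2020. arXiv:2003.05649.

[2] L. Bottou, F. E. Curtis, and J. Nocedal, "Optimization methods for large-scale machine learning," *SIAM Review*, 2018.

[3] S. Ghadimi and G. Lan, "Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II," *SIAM J. Optimization*, 2013.

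[4] N. S. Aybat, A. Fallah, M. Gürbüzbalaban, and A. Ozdaglar, "A universally optimal multistage accelerated stochastic gradient method," in *Proc. NeurIPS*, 2019.

[5] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," in *Proc. NeurIPS*, 2018.

[6] A. Tyurin, "Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics," arXiv:2408.04929.

[7] Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization," *J. Complexity*, 2022.

[8] A. Taylor and Y. Drori, "An optimal gradient method for smooth strongly convex minimization," *Mathematical Programming*, 2023.

[9] B. Grimmer and Q. Shen, "Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization," arXiv:2610.42048.

[10] L. Bai and B. Zhou, "Accelerating stochastic gradient method using large stepsize for smooth strongly convex minimization," arXiv:2608.15035.

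[11] D. Morwani, A. Meterez, P. Nair, and S. Kakade, "Compute efficiency and serial runtime tradeoffs for stochastic momentum methods," arXiv:2606.19179.

[12] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control and Optimization*, 1992.

[13] J. L. Hodges and E. L. Lehmann, "Deficiency," *Annals of Mathematical Statistics*, 1970.

[14] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[15] Y. Nesterov and V. Shikhman, "Quasi-monotone subgradient methods for nonsmooth convex minimization," *J. Optimization Theory and Applications*, 2015.

[16] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," in *Proc. ACM STOC*, 2017.

[17] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, 2020.

[18] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, 2023.
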